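# How Fast Can a Generalized Expectation-Maximization Algorithm Be? Optimal Selection from Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the `FedGEM` algorithm of Ibrahim, Gebraeel and Xie, a client lets the server move each cluster center anywhere in a ball on which the expected complete-data log-likelihood does not decrease. We ask how many rounds the server can save by choosing well. This amounts to asking how fast a generalized expectation-maximization (GEM) algorithm can be. Let $\kappa_{\min}$, $\kappa_{\rm avg}$ and $\kappa_{\max}$ be the smallest, average and largest eigenvalues of the ratio of complete to observed information. EM needs about $\kappa_{\max}\log(1/\epsilon)$ rounds, and over-relaxation within the GEM constraint saves about a factor of two. We prove that the best GEM needs $\kappa_{\max}+\tau\log(1/\epsilon)$ rounds, up to an additive $O(\kappa_{\min}\log(2\kappa_{\max}/\kappa_{\min}))$, for an explicit $\tau\le\kappa_{\min}/2$. It reaches the maximizer exactly if some direction has less than half of its information missing. The optimal rate of differentiable memoryless rules is exactly $\max\{0,1-2/\kappa_{\rm avg}\}$. For isotropic Gaussian mixtures with $K$ local components in dimension $d>3K$, the more restrictive sets of `FedGEM` also permit exact termination, in a number of rounds linear in $\kappa_{\max}$. This dependence is optimal, and no separation between clusters is needed.

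## 1 Introduction

A manufacturer that clusters fault data held by its customers pays for every round of communication. It pays most when two fault types are hard to tell apart, because this is when the EM algorithm is slow.

Ibrahim et al. (2026) designed `FedGEM` for this setting. Each client reports one *uncertainty set* per component. This is the largest ball around the EM update on which that component's part of the $Q$-function is at least its current value. The server returns a point of the ball, so each client runs a GEM algorithm in the sense of Dempster et al. (1977). The authors use this freedom to draw the estimates of different clients together, and analyze it as a perturbation of EM.

This paper asks **how much faster than EM a server can be while staying inside the sets**. A natural guess is a factor of two, because the farthest point of the ball is only two EM steps away. The guess is wrong, because the server also controls the size of future balls. EM removes the quickly decaying errors first and is then left with tiny balls. An optimal server does the reverse. It builds up error in a fast direction, uses the resulting large balls to remove the slow error, and removes the fast error last.

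**Contributions.**

1. We determine the **local round complexity of the best GEM algorithm**, with sharp constants in both main terms (Theorem 1). The condition number and the accuracy contribute additively, whereas for EM they multiply.
2. We find the **exact optimal rate of differentiable memoryless rules** (Theorem 2).
3. For isotropic Gaussian mixture models (GMMs) with the per-component sets of `FedGEM`:
   - (a) We prove **exact termination** in a number of rounds that is optimal in $\kappa_{\max}$ (Theorem 3).
   - (b) We give a global construction that saves unused radius for later rounds. It turns any locally linearly convergent acceleration scheme into a GEM algorithm with the same rate (Theorem 4 and Corollary 1).
4. We show that for $\epsilon>0$ the server needs no prior knowledge of the maximizer, at a cost of one extra round per parameter (Proposition 1).

When $\kappa_{\min}>2$, the resulting rates are as follows.

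| Class of updates | Optimal local linear rate | Source |
|---|---|---|
| EM | $1-1/\kappa_{\max}$ | classical |
| GEM by scalar over-relaxation | $1-2/\kappa_{\max}$ | classical |
| Differentiable memoryless GEM | $1-2/\kappa_{\rm avg}$ | Theorem 2 |
| Arbitrary GEM | $1-2/\kappa_{\min}$ | Theorem 1 |

## 2 Related Works

**Generalized EM.** Dempster et al. (1977) defined GEM and showed that the rate of EM is the largest fraction of missing information. Wu (1983) studied its convergence. The standard acceleration within the class lengthens the step by a factor of up to two (de Leeuw & Heiser, 1980; Lange, 1995; Yu, 2012). Closest to our question, Meng (1994) computed the rate of ECM, a particular GEM, and showed that it can beat EM. We know of no earlier determination of the best rate over the class. Goyal et al. (2026) extend `FedGEM` in a different direction, by estimating the local cluster counts.

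**Acceleration Outside the GEM Class.** Adaptive over-relaxation (Salakhutdinov & Roweis, 2003), extrapolation (Varadhan & Roland, 2008), dynamic ECME (He & Liu, 2010) and momentum (Wang, 2026) can be much faster than EM. Their steps need not satisfy the GEM inequality, and monotonicity is typically restored by evaluating the likelihood. They therefore do not tell us what is possible inside the uncertainty sets.

**Ideas from Other Fields.** The trace bound and the constant-diagonal basis in Theorem 2 adapt the optimal non-reversible drifts of Hwang et al. (1993) and Lelièvre et al. (2013). Our lower bound on rounds is a discrete version of the thermodynamic length argument of Salamon & Berry (1983). Speeding up relaxation by first cancelling the slow mode appears in work on the Mpemba effect (Gal & Raz, 2020). Storing unused dissipation resembles the energy tanks of passivity-based control (Franken et al., 2011).

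## 3 Problem Setting

Different clients impose separate constraints, so we fix one client and take one E-step per round. Its parameter $\theta\in\mathbb R^p$ consists of blocks $\theta_1,\dots,\theta_K$. Let $L$ be its average log-likelihood, and let $Q(\theta'|\theta)=\sum_kQ_k(\theta'_k|\theta)$ be its expected complete-data log-likelihood. The EM update $M(\theta)$ maximizes $Q(\cdot|\theta)$.

**Definition 1 (Admissible Steps).** A step $\theta\to\theta'$ is *admissible* if $Q_k(\theta'_k|\theta)\ge Q_k(\theta_k|\theta)$ for every $k$.

With one block, these are the classical GEM steps. With one block per component, they include every step that `FedGEM` allows. Staying put is admissible, so no convergence rate can hold for all selections.

**Assumption 1 (Regular Maximizer).** The point $\hat\theta$ is a local maximizer of $L$, the function $L$ is $C^2$ near it, and $F=-\nabla^2L(\hat\theta)\succ0$. For $\theta$ near $\hat\theta$, the functions $Q(\cdot|\theta)$ are uniformly strongly concave. Their Hessians are jointly continuous in both arguments near $(\hat\theta,\hat\theta)$.

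Let $H$ be the negative Hessian of $Q(\cdot|\hat\theta)$ at $\hat\theta$. The function $L-Q(\cdot|\theta)$ is minimized at $\theta$. Hence $L$ and $Q(\cdot|\theta)$ have the same gradient there, and $F\preceq H$. Let
$$1\le\kappa_{\min}\le\kappa_{\rm avg}\le\kappa_{\max}$$
be the minimum, mean and maximum of the eigenvalues of $F^{-1}H$. An eigenvalue $\kappa$ corresponds to a fraction $1-1/\kappa$ of missing information. We write $|\cdot|$ for the Euclidean norm and $|h|_F^2=h^\top Fh$.

**Definition 2 (Local Round Complexity).** For $\epsilon\ge0$, let $T(\epsilon)$ be the least $T$ with the following property. From every $\theta^{(0)}$ in some neighborhood of $\hat\theta$, some admissible sequence satisfies
$$|\theta^{(T)}-\hat\theta|_F\le\epsilon\,|\theta^{(0)}-\hat\theta|_F.$$
Set $T(\epsilon)=\infty$ if there is no such $T$.

EM needs at least $(\kappa_{\max}-1)\log(1/\epsilon)$ rounds for this task.

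## 4 Optimal Speed of GEM Algorithms

### 4.1 Arbitrary Selection Rules

Set $\tau=1/\log\frac{\kappa_{\min}}{\kappa_{\min}-2}$ if $\kappa_{\min}>2$, and $\tau=0$ otherwise. In both cases $\tau\le\kappa_{\min}/2$.

**Theorem 1 (Round Complexity of GEM).** *Under Assumption 1, with one block, every $0<\epsilon\le\kappa_{\min}/\kappa_{\max}$ satisfies*
$$\Big|T(\epsilon)-\kappa_{\max}-\tau\log\frac1\epsilon\Big|\le\kappa_{\min}\Big(9+\frac12\log\frac{\kappa_{\max}}{\kappa_{\min}}\Big).$$
*If $\kappa_{\min}<2$, the same bound holds for $|T(0)-\kappa_{\max}|$. If $\kappa_{\min}>2$, then $T(0)=\infty$. The lower bounds hold for any number of blocks.* (Proof in Appendix B.1.)

**Remark 1.** Suppose that one direction has less than half of its information missing, and that $\kappa_{\max}$ is large. The best GEM then lands exactly on $\hat\theta$ in $(1+o(1))\kappa_{\max}$ rounds. In the same time, EM reduces its worst-case error only by a factor of about $e$.

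### 4.2 Memoryless Selection Rules

Call a map $\Phi$ a *regular rule* if it is differentiable at $\hat\theta$ and the step $\theta\to\Phi(\theta)$ is admissible for all $\theta$ near $\hat\theta$. Such a map fixes $\hat\theta$. Its *rate* is the spectral radius of $D\Phi(\hat\theta)$.

**Theorem 2 (Optimal Regular Rule).** *Under Assumption 1, with one block, the infimum of the rates of regular rules is*
$$\max\Big\{0,\ 1-\frac{2}{\kappa_{\rm avg}}\Big\}=\max\Big\{0,\ 1-\frac{2p}{\operatorname{tr}(F^{-1}H)}\Big\}.$$
*It is approached by rules $\Phi(\theta)=\theta+P\nabla L(\theta)$ with a constant matrix $P$. The lower bound holds for any number of blocks.* (Proof in Appendix B.2.)

Since $\kappa_{\rm avg}\ge\kappa_{\max}/p$, a regular rule can widen the spectral gap of EM by at most a factor of $2p$. It can approach this factor when a single slow direction dominates.

## 5 Optimal Selection for Multi-Component Isotropic GMMs

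**Model Setup.** The client fits $\sum_{k=1}^K\pi_k\mathcal N(\theta_k,I_d)$, with $K\ge2$ and fixed positive weights, to arbitrary data $x_1,\dots,x_N$. Let $\gamma_{nk}(\theta)$ be the responsibilities and $w_k(\theta)=\frac1N\sum_n\gamma_{nk}(\theta)$. Then
$$Q_k(\theta'_k|\theta)=\text{const}-\tfrac12w_k(\theta)\,|\theta'_k-M_k(\theta)|^2.$$
A step is therefore admissible exactly when
$$|\theta'_k-M_k(\theta)|\le|\theta_k-M_k(\theta)|\qquad\text{for all }k.\tag{1}$$
These balls are exactly the uncertainty sets of Ibrahim et al. (2026). In particular, their radius problem has a closed-form solution for this model.

The upper bound of Theorem 1 does not apply here, because one component cannot use the radius of another. We use instead a symmetry of the model: translating all centers by a vector orthogonal to their differences leaves every responsibility unchanged.

Write $w_k=w_k(\hat\theta)$ and $w=\min_kw_k$. With $F_{kl}$ denoting the blocks of $F$, define
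$$V=\{v\in\mathbb R^d:\ v\perp\hat\theta_k-\hat\theta_l\ \text{ for all }k,l\},\qquad\eta=\max_{v\in V,\,|v|=1}\ \min_{k,l}\ \frac{v^\top F_{kl}v}{\sqrt{w_kw_l}}.$$
Lemma 2 shows that $\eta>0$ unless all the data lie in the affine hull of the fitted centers.

**Theorem 3 (Round Complexity Inside the Uncertainty Sets).** *Let $d>3K$, and let $\hat\theta$ be any local maximizer with $F\succ0$. There is an absolute constant $C$ such that, for the steps (1) and all $0\le\epsilon\le1/2$,*
$$\frac{\kappa_{\max}-1}{3}\ \le\ T(\epsilon)\ \le\ \frac Cw\Big(K\kappa_{\max}+\log\frac1{\max\{\epsilon,\eta\}}\Big).$$
*In particular, $T(0)<\infty$ whenever $\eta>0$.* (Proof in Appendix B.3.)

The paths in Theorems 1 and 3 are built from $\hat\theta$, $F$ and $H$. A server can learn enough about these quantities from the client's messages.

**Proposition 1 (Selection from Messages Alone).** *Let $\epsilon>0$, and let $T$ be the upper bound in Theorem 1 or 3, rounded up. There is a rule that knows only $\epsilon$, $T$ and the functions $Q(\cdot|\theta^{(s)})$ at the iterates visited so far, and that reaches accuracy $\epsilon$ in $T+p$ admissible steps. It does so from every start close enough to $\hat\theta$ at which no block of $\nabla L$ vanishes.* (Proof in Appendix B.4.)

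For a GMM the required message is $(M_k(\theta),w_k(\theta))_k$, which has the same size as a `FedGEM` message.

The next result is global and involves no linearization.

**Theorem 4 (Saving Unused Radius).** *Let $d\ge3K$, and let $\vartheta^{(0)},\vartheta^{(1)},\dots$ be any sequence of parameters. Suppose that numbers $r_t\ge0$ satisfy $r_0=0$ and*
$$r_{t+1}^2-r_t^2\le\min_k\Big(|\vartheta_k^{(t)}-M_k(\vartheta^{(t)})|^2-|\vartheta_k^{(t+1)}-M_k(\vartheta^{(t)})|^2\Big).\tag{2}$$
*Then there are unit vectors $v_t$ such that the sequence $\theta_k^{(t)}=\vartheta_k^{(t)}+r_tv_t$ is admissible and has the same responsibilities as $\vartheta^{(t)}$. Each $v_t$ can be computed from $\vartheta^{(t)}$, $M(\vartheta^{(t-1)})$ and $M(\vartheta^{(t)})$.* (Proof in Appendix B.5.)

**Corollary 1 (Persistent Sets and Acceleration).** *Let $d\ge3K$. Suppose that EM from $\theta^{(0)}$ converges to $\hat\theta$, and that the smallest radius $r$ in the first round is positive.*

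*(a) There is an admissible sequence whose balls are centered at the EM iterates and always have radius at least $r$.*

*(b) Suppose that a scheme based on evaluations of $M$ satisfies $|\vartheta^{(j)}-\hat\theta|\le C_0q^j|\vartheta^{(0)}-\hat\theta|$, with $0<q<1$, from every start near $\hat\theta$. Switching from EM to this scheme at any sufficiently late round, and applying Theorem 4, gives an admissible sequence with $|\theta^{(t)}-\hat\theta|=O(q^t)$.* (Proof in Appendix B.5.)

In (a), any target whose components lie at distance less than $r$ from those of $\hat\theta$ eventually becomes admissible in one step. This includes an average across clients, if it is that close. In (b), the heavy-ball method (Polyak, 1964) gives any $q>(\sqrt{\kappa_{\max}}-1)/(\sqrt{\kappa_{\max}}+1)$. The resulting algorithm is monotone, uses one E-step per round, and never evaluates the likelihood.

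## 6 Conclusions

Near a regular maximizer, the slowest direction costs a GEM algorithm about $\kappa_{\max}$ rounds, and this cost is paid once. After that, the rate is set by the direction with the least missing information. Differentiable memoryless rules are governed by the average eigenvalue instead. Isotropic GMMs in high dimension always have directions with no missing information, and these allow a server to terminate exactly inside the sets of `FedGEM`. Appendix C lists limitations and open problems.

## References

- J. de Leeuw and W. Heiser. Multidimensional scaling with restrictions on the configuration. *Multivariate Analysis V*, 1980.
- A. Dempster, N. Laird and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B*, 1977.
- M. Franken, S. Stramigioli, S. Misra, C. Secchi and A. Macchelli. Bilateral telemanipulation with time delays: a two-layer approach combining passivity and transparency. *IEEE Trans. Robot.*, 2011.
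- A. Gal and O. Raz. Precooling strategy allows exponentially faster heating. *Phys. Rev. Lett.*, 2020.
- S. Garcia, J. Mashreghi and W. Ross. *Introduction to Model Spaces and Their Operators*. Cambridge, 2016.
- M. Goyal, Tarun S., R. Senapathi and A. Raman. Federated clustering with unknown local and global cluster cardinalities. arXiv:2609.36762, 2026.
- Y. He and C. Liu. The dynamic ECME algorithm. arXiv:1004.0524, 2010.
- C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu. Accelerating Gaussian diffusions. *Ann. Appl. Probab.*, 1993.
- M. Ibrahim, N. Gebraeel and W. Xie. A federated generalized expectation-maximization algorithm for mixture models with an unknown number of components. arXiv:2601.21160, 2026.
- K. Lange. A gradient algorithm locally equivalent to the EM algorithm. *J. R. Stat. Soc. B*, 1995.
- T. Lelièvre, F. Nier and G. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.*, 2013.
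- X.-L. Meng. On the rate of convergence of the ECM algorithm. *Ann. Statist.*, 1994.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- R. Salakhutdinov and S. Roweis. Adaptive overrelaxed bound optimization methods. *ICML*, 2003.
- P. Salamon and R. S. Berry. Thermodynamic length and dissipated availability. *Phys. Rev. Lett.*, 1983.
- R. Varadhan and C. Roland. Simple and globally convergent methods for accelerating the convergence of any EM algorithm. *Scand. J. Stat.*, 2008.
- Q. Wang. Expectation-maximization as a spectrally governed relaxation flow. arXiv:2605.07818, 2026.
- C. F. J. Wu. On the convergence properties of the EM algorithm. *Ann. Statist.*, 1983.
- Y. Yu. Monotonically overrelaxed EM algorithms. *J. Comput. Graph. Statist.*, 2012.

## A Supplementary Theoretical Results

### A.1 Reduction to a Linear Problem

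Use the coordinates $e=H^{1/2}(\theta-\hat\theta)$, which respect the blocks. Put $A=H^{-1/2}FH^{-1/2}$. Then $|\theta-\hat\theta|_F=|e|_A$, and $B=A^{-1}$ has the same eigenvalues as $F^{-1}H$.

By Taylor's theorem, a step from $e$ to $e+s$ changes $Q_k$ by $-\frac12\Gamma_k+o(|e|^2+|s|^2)$, where
$$\Gamma_k=|s_k|^2+2s_k\cdot(Ae)_k=|s_k+(Ae)_k|^2-|(Ae)_k|^2.\tag{3}$$
A *linear path* is a sequence with $\Gamma_k\le0$ for all $k$ at every step. It is *strict* if $\Gamma_k<0$ whenever $s_k\ne0$.

Write $\Delta$ for the change over one step. In the coordinates $z=A^{1/2}e$,
$$\sum_k\Gamma_k=\Delta z^\top B\,\Delta z+2z\cdot\Delta z=\Delta\big(|z|^2\big)+\Delta z^\top(B-I)\Delta z.\tag{4}$$
Since $B\succeq I$, the norm $|z|=|e|_A$ never increases along a linear path.

**Lemma 1 (Transfer).**

*(a) If $T(\epsilon)\le T$, then from every $e^{(0)}$ there is a linear path with $|e^{(T)}|_A\le\epsilon|e^{(0)}|_A$.*

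*(b) If from every unit vector there is a strict path with $|e^{(T)}|_A<\epsilon|e^{(0)}|_A$, then $T(\epsilon)\le T$.*

*(c) If from every unit vector there is a strict path to $0$ of at most $T$ steps, whose last step moves every block, then $T(0)\le T$.*

*Proof.* (a) By strong concavity, an admissible step has length $O(|\nabla L(\theta)|)=O(|e|)$. Take successful admissible sequences from $\delta e^{(0)}$ and divide them by $\delta$. They stay bounded as $\delta\to0$, and any subsequential limit is the required path.

(b) If the claim fails, there are unsuccessful starts $\delta_ju_j$ with $\delta_j\to0$ and unit vectors $u_j\to u$. From each of them, apply the steps of the strict path for $u$, scaled by $\delta_j$. Blocks that do not move satisfy Definition 1 trivially. The finitely many remaining inequalities, including the final accuracy, are strict in the limit. They therefore hold for large $j$, a contradiction.

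(c) Argue as in (b), adding $\delta_j(u-u_j)$ to the last step. That step is strict in every block, so it stays admissible for large $j$. It now ends exactly at $0$. ∎

### A.2 Directions Without Missing Information

For a unit vector $v\in V$, let $\bar v=(\sqrt{w_1}\,v,\dots,\sqrt{w_K}\,v)$. This is also a unit vector.

**Lemma 2 (GMM Structure).** *For every unit $v\in V$, we have $A\bar v=\bar v$ and $v^\top A_{kk}v\ge w_k$. Moreover $0\le\eta\le\sqrt w$, and $\eta>0$ if some $x_n$ lies outside the affine hull of the $\hat\theta_k$.*

*Proof.* Differentiating $L$ twice at $\hat\theta$ gives
$$h^\top(H-F)h=\frac1N\sum_n\operatorname{Var}_{k\sim\gamma_n}\big(h_k\cdot(x_n-\hat\theta_k)\big).$$
This nonnegative form vanishes at $h=(v,\dots,v)$, so $A\bar v=\bar v$. As $A\succeq0$, it follows that $A\succeq\bar v\bar v^\top$. Hence $v^\top A_{kk}v\ge w_k$.

For $k\ne l$, the same formula gives
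$$v^\top A_{kl}v=\frac1{N\sqrt{w_kw_l}}\sum_n\gamma_{nk}\gamma_{nl}\big(v\cdot(x_n-\hat\theta_1)\big)^2\ge0.$$
If some $x_n$ lies outside the affine hull, some $v\in V$ makes all these quantities positive. Finally, for the maximizing $v$ and every $k$,
$$\sqrt{w_k}=\sum_l(v^\top A_{kl}v)\sqrt{w_l}\ge\eta.\qquad∎$$

### A.3 An Inequality for Exponential Sums

The next lemma bounds how late a single component can make its EM steps, however weakly it is coupled to the others. It is a Bernstein-type inequality, proved with the standard conjugation on a model space (see Garcia et al., 2016).

**Lemma 3 (Exponential Sums).** *Let $h(t)=\sum_{i=1}^mc_i\rho_i^t$, with real $c_i$, $m\le K$ and $0\le\rho_i\le1-1/\kappa$. Put $E=\sum_{t\ge0}h(t)^2$ and $n=\lceil4K\kappa\rceil$. Then*
$$\sum_{t<n}h(t)^2\ge\frac E2,\qquad\Big(\sum_{t\ge0}|h(t)|\Big)^2\le12nE.$$

*Proof.* Write $f(\zeta)=\sum_th(t)\zeta^t=P(\zeta)/\prod_i(1-\rho_i\zeta)$, where $\deg P<m$. The function
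$$\tilde f(\zeta)=\frac{\zeta^{m-1}P(1/\zeta)}{\prod_i(1-\rho_i\zeta)}$$
is also analytic on the closed unit disk. On $\zeta=e^{i\omega}$ we have $\tilde f=\Theta\,\bar\zeta\,\bar f$, where $\Theta=\prod_i\frac{\zeta-\rho_i}{1-\rho_i\zeta}$. There $|\Theta|=1$ and
$$\partial_\omega\arg\Theta=\sum_i\frac{1-\rho_i^2}{|1-\rho_i\zeta|^2}\le2K\kappa.$$

For $g=\sum_{t\ge0}g_t\zeta^t$, set
$$D(g)=\sum_tt|g_t|^2=\frac1{2\pi}\int_0^{2\pi}\operatorname{Im}(\bar g\,\partial_\omega g)\,d\omega.$$
Then $0\le D(\tilde f)\le(2K\kappa-1)E-D(f)$. In other words, $\sum_t(t+1)h(t)^2\le2K\kappa E$. Hence $\sum_{t\ge n}h(t)^2\le E/2$, which is the first claim.

Shifts of $h$ have the same form, so $\sum_{t\ge jn}h(t)^2\le2^{-j}E$. Cauchy–Schwarz on consecutive intervals of length $n$ gives $\sum_t|h(t)|\le\sqrt{nE}/(1-2^{-1/2})$, which implies the second claim. ∎

## B Proofs

### B.1 Proof of Theorem 1

Write $a=\kappa_{\min}$, $b=\kappa_{\max}$ and $q=1-2/a$. By Lemma 1 it suffices to study linear paths.

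**Lower bound.** Start at a unit eigenvector $z^{(0)}=u$ of $B$ with eigenvalue $b$, and let $r_t=|z^{(t)}|$. We have $B-I\succeq(b-1)uu^\top$. Summing (4) and applying Cauchy–Schwarz gives
$$1-r_t^2\ge(b-1)\sum_{j<t}(u\cdot\Delta z^{(j)})^2\ge(b-1)\frac{(1-r_t)^2}{t}.$$
Therefore
$$t\ge(b-1)\frac{1-r_t}{1+r_t}.\tag{5}$$
Let $t_1$ be the first time at which $r_t\le a/b$. Then $t_1\ge(b-1)(1-2a/b)\ge b-1-2a$. This proves the lower bound when $a\le2$.

Now let $a>2$. By (4), $r_t^2-r_{t+1}^2\ge(a-1)(r_t-r_{t+1})^2$, which gives $r_{t+1}\ge qr_t$. So the path never reaches $0$, and $r_{t_1}\ge qa/b$. Reaching $\epsilon$ thus takes at least $\tau\log(1/\epsilon)-\tau\log(b/a)-1$ further steps. Since $\tau\le a/2$, the lower bound follows.

We used only the sum (4), so the argument covers any number of blocks.

**Upper bound.** Let $v$ be a unit eigenvector of $B$ with eigenvalue $a$. Choosing signs, write the start as $z=\xi u+yv$, with $u\perp v$ a unit vector and $\xi,y\ge0$. The path stays in this plane. By (4), a step is strict if
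$$b(\Delta\xi)^2+2\xi\Delta\xi+a(\Delta y)^2+2y\Delta y<0.\tag{6}$$
We use four stages, and pass to the last one as soon as $\xi=0$.

*Stage 1: while $y/\xi<\sqrt{a/b}$.* Take $\Delta\xi=-\xi/b$ and $\Delta y=\xi/(3\sqrt{ab})$. The left side of (6) is at most $(-1+\frac19+\frac23)\xi^2/b<0$. Each step raises $y/\xi$ by at least $1/(3\sqrt{ab})$, so the stage takes at most $3a+1$ steps.

*Stage 2: while $y/\xi<2\sqrt{b/a}$.* After rescaling, the current point lies on the circle
$$(\xi,y)=(\cos^2\varphi,\ \sin\varphi\cos\varphi),\qquad\tan\varphi=y/\xi.$$
Move along this circle from $\varphi$ to $\varphi'\in(\varphi,\pi/2)$, and put
$$h=\sin^2\varphi'-\sin^2\varphi=\sin(\varphi'-\varphi)\sin(\varphi'+\varphi).$$
Then $\Delta\xi=\Delta(|z|^2)=-h$ and $|\Delta z|=\sin(\varphi'-\varphi)$. The left side of (6) equals
$$\Delta(|z|^2)+(b-a)(\Delta\xi)^2+(a-1)|\Delta z|^2=h\Big[-1+(b-a)h+(a-1)\frac{\tan\varphi'-\tan\varphi}{\tan\varphi'+\tan\varphi}\Big].$$
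The last fraction is at most $\frac12\log(\tan\varphi'/\tan\varphi)$. So the step is strict if it raises
$$\Psi(\varphi)=b\sin^2\varphi+\frac a2\log\tan\varphi$$
by exactly $1$. With such steps, the stage takes at most $b+\frac a2\log(2b/a)+1$ steps.

*Stage 3: while $\xi>0$.* Let $c=1/\sqrt{ab}$, so that now $\xi/y\le ac/2$. Take $\Delta y=-y/a$ and $\Delta\xi=-\min\{\xi,cy\}$. The $y$-terms of (6) sum to $-y^2/a$, and the $\xi$-terms sum to less than $y^2/a$. If $\xi$ stays positive, then $a>2$, and $\xi/y$ falls by
$$\frac{c-\xi/(ay)}{1-1/a}\ge\frac c2.$$
The stage takes at most $a+1$ steps.

*Stage 4: $\xi=0$.* We have $y\le|z^{(0)}|$, and we are done if $y=0$. Otherwise, multiplying $y$ by any $q'\in(q,1)$ is a strict step.

- If $a<2$, take $q'=0$.
- If $a=2$, take $0<q'<\epsilon$.
- If $a>2$, take $\lfloor\tau\log(1/\epsilon)\rfloor+1$ steps with $q'$ close to $q$.

In each case the final norm is below $\epsilon|z^{(0)}|$. The total number of steps is at most
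$$b+\tau\log\frac1\epsilon+\frac a2\log\frac{2b}a+4a+4\ \le\ b+\tau\log\frac1\epsilon+a\Big(9+\frac12\log\frac ba\Big).$$
Lemma 1(b) completes the proof for $\epsilon>0$. Lemma 1(c) does so for $\epsilon=0$ and $a<2$. ∎

### B.2 Proof of Theorem 2

Write $D\Phi(\hat\theta)=I-S$ in the coordinates $z$. Admissibility and (4) give
$$S^\top BS\preceq S+S^\top.$$
Suppose that the rate $\rho$ is below $1$. Then $S$ is invertible, and $R=S^{-1}$ satisfies $R+R^\top\succeq B$. If $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $I-S$, then
$$\frac{p\,\kappa_{\rm avg}}2=\frac{\operatorname{tr}B}2\le\operatorname{tr}R=\sum_i\operatorname{Re}\frac1{1-\lambda_i}\le\frac p{1-\rho}.$$
This is the lower bound.

For the converse, choose an orthonormal basis in which every diagonal entry of $B$ equals $\kappa_{\rm avg}$. Such a basis exists: by continuity some unit vector has this Rayleigh quotient, and the compression of $B$ to its orthogonal complement has the same mean eigenvalue, so we can induct. In this basis $B=\kappa_{\rm avg}I+U+U^\top$, with $U$ strictly upper triangular.

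Take $c\ge1$ with $c>\kappa_{\rm avg}/2$, and set $S=(cI+U)^{-1}$. Then
$$S+S^\top-S^\top BS=(2c-\kappa_{\rm avg})S^\top S\succ0.$$
Since $F$ is invertible, some constant matrix $P$ makes $\theta+P\nabla L(\theta)$ the step $\Delta z=-Sz+o(|z|)$. By the last display, this step is admissible near $\hat\theta$. Every eigenvalue of $I-S$ equals $1-1/c$. Let $c$ decrease to $\max\{1,\kappa_{\rm avg}/2\}$. ∎

### B.3 Proof of Theorem 3

Write $\kappa=\kappa_{\max}$. The lower bound is (5) with $r_t\le1/2$, combined with Lemma 1(a).

For the upper bound, each component first follows an EM path and stores the unused slack in a direction of its own. It then spends that store to remove the slow error.

**Lemma 4 (Removing the Slow Error).** *For every $e\in\mathbb R^{Kd}$, there are a unit vector $v_0\in V$, a time $t_0\le500K\kappa/w$ and a strict path from $e$ with two properties. Every block of every step is orthogonal to $v_0$, and*
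$$|e^{(t_0+j)}|\le\tfrac12(1-w)^j|e|_A\qquad\text{for all }j\ge0.$$

*Proof.* Blocks with $e_k=0$ never move, and the indices below range over the other blocks. Put $u_k=e_k/|e_k|$, and choose a unit $v_0\in V$ orthogonal to all the $u_k$. Then choose unit vectors $v_k\in V$ in turn, each orthogonal to
$$v_0,\qquad u_k,\qquad A_{kl}u_l\ \ (\text{all }l),\qquad A_{kl}v_l\ \ (l<k).$$
Together with membership in $V$, these are at most $3K$ linear conditions. The choice is possible because $d>3K$.

We use states with blocks $\alpha_ku_k+\beta_kv_k$. By these orthogonality relations and the symmetry of $A$, (3) becomes
$$\Gamma_k=\underbrace{(\Delta\alpha_k)^2+2\Delta\alpha_k(G\alpha)_k}_{X_k}+\underbrace{(\Delta\beta_k)^2+2a_k\beta_k\Delta\beta_k}_{Y_k}.$$
Here $G_{kl}=u_k^\top A_{kl}u_l$ and $a_k=v_k^\top A_{kk}v_k$. The matrix $G$ is a compression of $A$, so its spectrum lies in $[1/\kappa,1]$. By Lemma 2, $w\le a_k\le1$.

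Let $\bar\alpha(0)=(|e_k|)_k$, and define
$$\bar\alpha(t)=(I-G)^t\bar\alpha(0),\qquad g(t)=G\bar\alpha(t),\qquad E_k=\sum_{t\ge0}g_k(t)^2.$$
We have $\bar\alpha_k(t)=\sum_{j\ge t}g_k(j)$, and in particular $E_k>0$. Each $g_k$ is an exponential sum as in Lemma 3. With $n=\lceil4K\kappa\rceil$, we obtain
$$\sum_{t<n}g_k(t)^2\ge\frac{E_k}2,\qquad\bar\alpha_k(t)^2\le12nE_k\quad\text{for all }t.\tag{7}$$
Summing a geometric series also gives
$$\sum_kE_k=\bar\alpha(0)^\top G(2I-G)^{-1}\bar\alpha(0)\le|e|_A^2.\tag{8}$$

*Phase 1: storing, for $n$ steps.* Take $\alpha(t)=\bar\alpha(t)$ and $\beta_k(t)=\big(\frac12\sum_{j<t}g_k(j)^2\big)^{1/2}$. Then
$$X_k=-g_k(t)^2,\qquad Y_k\le\Delta(\beta_k^2)=\tfrac12g_k(t)^2.$$
Thus $\Gamma_k<0$ unless $g_k(t)=0$, in which case block $k$ does not move. By (7), the final value $b_k=\beta_k(n)$ satisfies $E_k/4\le b_k^2\le E_k/2$.

*Phase 2: spending, for $m=\lceil97n/w\rceil$ steps.* Take $\alpha(t)=\chi(t)\bar\alpha(t)$, where $\chi$ falls linearly from $1$ to $0$. Let $\beta_k$ fall linearly from $b_k$ to $b_k/2$. Then $\Delta\alpha+G\alpha=-\bar\alpha(t+1)/m$, so (7) gives
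$$X_k\le(\Delta\alpha+G\alpha)_k^2\le\frac{48nb_k^2}{m^2},\qquad Y_k\le\frac{b_k^2}{4m^2}-\frac{wb_k^2}{2m}.$$
The sum is negative because $wm/2\ge48.5n$. At time $t_0=n+m\le500K\kappa/w$ we have $\alpha=0$. By (8), we also have $|\beta|^2\le|e|_A^2/8$.

*Phase 3: decay.* Keep $\alpha=0$ and take $\Delta\beta_k=-a_k\beta_k$. Then $\Gamma_k=-a_k^2\beta_k^2$, so the path is strict. Each step multiplies $|\beta|$ by at most $1-w$. ∎

Lemmas 4 and 1(b) give $T(\epsilon)\le\frac Cw\big(K\kappa+\log(1/\epsilon)\big)$ for $\epsilon>0$. Since $T(\epsilon)\le T(0)$, it remains to bound $T(0)$ when $\eta>0$. Fix a unit vector $e^{(0)}$.

*Step 1: make every radius positive.* Some block $k$ has $\sigma:=|(Ae^{(0)})_k|\ge1/(\kappa\sqrt K)$. Let $v$ attain the maximum defining $\eta$. Move block $k$ alone, by
$$s_k=-(Ae^{(0)})_k+\lambda v,\qquad|\lambda|\le\sigma/2.$$
This step is strict by (3).

Put $\delta=\eta\sigma/(4K)$. For each $l$, the quantity $v\cdot(Ae^{(1)})_l$ is affine in $\lambda$, with slope at least $\eta$. Its absolute value is below $\delta$ on a set of length at most $\sigma/(2K)$. These $K$ sets cannot cover $[-\sigma/2,\sigma/2]$. We can therefore choose $\lambda$ so that $|(Ae^{(1)})_l|\ge\delta$ for all $l$.

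*Step 2: add a common translation.* Apply Lemma 4 to $e=(I-A)e^{(1)}$, for which $|e|_A\le1$. Move to $e^{(2)}=e+\delta\bar v_0$. In block $l$,
$$|s_l+(Ae^{(1)})_l|=\delta\sqrt{w_l}<\delta,$$
so this step is strict.

*Step 3: remove the rest of the error.* Follow the path of Lemma 4, translated by $\delta\bar v_0$. By Lemma 2, the translation adds $\delta\sqrt{w_l}\,v_0$ to $(Ae)_l$. This vector is orthogonal to the steps, so no $\Gamma_l$ changes. After at most
$$t_0+1+\frac1w\log\frac1{\delta\sqrt w}$$
steps, the state is $\delta\bar v_0+e'$ with $|e'|<\delta\sqrt w/2$.

*Step 4: jump to $0$.* For this step, (3) gives
$$\Gamma_l=|((I-A)e')_l|^2-|\delta\sqrt{w_l}\,v_0+(Ae')_l|^2\le|e'|^2-(\delta\sqrt w-|e'|)^2<0$$
in every block. In particular, every block moves.

Since $\sqrt w\ge\eta$, we have $1/(\delta\sqrt w)\le4K^{3/2}\kappa/\eta^2$. The whole path therefore has at most $\frac Cw\big(K\kappa+\log(1/\eta)\big)$ steps. Lemma 1(c) completes the proof. ∎

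### B.4 Proof of Proposition 1

Appendices B.1 and B.3 verify the hypothesis of Lemma 1(b), after shorter paths are padded with zero steps. All limits below are taken as $\theta^{(0)}\to\hat\theta$.

*Probing.* The function $Q(\cdot|\theta)$ reveals $\nabla L(\theta)$. Let $g_k$ be block $k$ of $\nabla L(\theta^{(0)})$, let $p_k$ be its dimension, and put $h=\min_k|g_k|^2>0$. In each block, choose an orthonormal basis whose vectors all have inner product $|g_k|/\sqrt{p_k}$ with $g_k$. Take one step of length $h$ along each of these $p$ vectors.

During these steps the gradient changes by $O(h)=o(\min_k|g_k|)$. A step in block $k$ thus raises $Q_k$ by $(1-o(1))h|g_k|/\sqrt{p_k}$, and is admissible. The total displacement is $o(|\theta^{(0)}-\hat\theta|)$.

The gradient differences give a symmetric estimate $\tilde F\to F$, and the Hessian of $Q$ gives $\tilde H\to H$. The vector $-\tilde F^{-1}\nabla L(\theta^{(p)})$ estimates $\theta^{(p)}-\hat\theta$ with relative error $o(1)$.

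*Planning.* Define the *margin* of a $T$-step linear path from a unit vector as the smallest of the following numbers: $\epsilon|e^{(0)}|_A-|e^{(T)}|_A$, and $-\Gamma_k$ for each step and each block that moves. The rule normalizes its estimated error and chooses a path with at least half the best margin in the estimated model. It then follows that path at the original scale.

Consider any sequence of starts that tends to $\hat\theta$ with converging direction. By the hypothesis of Lemma 1(b) and continuity, the chosen margins stay bounded away from zero. The chosen paths are also bounded. The $o(1)$ errors from estimation and from Taylor's theorem therefore eventually affect neither admissibility nor the final accuracy. As in Lemma 1(b), it follows that unsuccessful starts cannot accumulate at $\hat\theta$. ∎

### B.5 Proofs of Theorem 4 and Corollary 1

Choose $v_t$ orthogonal, for all $k$, to
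$$\vartheta_k^{(t)}-\vartheta_1^{(t)},\qquad\vartheta_k^{(t)}-M_k(\vartheta^{(t)}),\qquad\vartheta_k^{(t)}-M_k(\vartheta^{(t-1)}),$$
omitting the last family when $t=0$. These are at most $3K-1$ conditions.

By the first family, $|x-\theta_k^{(t)}|^2-|x-\vartheta_k^{(t)}|^2$ does not depend on $k$. Hence the responsibilities agree, and $M(\theta^{(t)})=M(\vartheta^{(t)})$. By the other two families,
$$|\theta_k^{(t)}-M_k(\theta^{(t)})|^2=|\vartheta_k^{(t)}-M_k(\vartheta^{(t)})|^2+r_t^2,$$
$$|\theta_k^{(t+1)}-M_k(\theta^{(t)})|^2=|\vartheta_k^{(t+1)}-M_k(\vartheta^{(t)})|^2+r_{t+1}^2.$$
So (2) implies (1), which proves the theorem.

For part (a) of the corollary, let $\vartheta^{(t)}$ be the EM sequence and take $r_t=r$ for $t\ge1$.

For part (b), do the same up to round $t_0\ge1$. Then follow the scheme, with $r_{t_0+j}=rq^j$. The map $M$ is locally Lipschitz and fixes $\hat\theta$. At round $t_0+j$, the right side of (2) is therefore at least $-C_1q^{2j}|\vartheta^{(t_0)}-\hat\theta|^2$, where $C_1$ does not depend on $j$ or $t_0$. The left side equals $-r^2(1-q^2)q^{2j}$. So (2) holds for all $j$ once $t_0$ is large. Both $\vartheta^{(t)}-\hat\theta$ and $r_t$ are $O(q^t)$, which proves the claim. ∎

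## C Limitations and Future Work

- **Locality.** Theorems 1–3 concern a neighborhood of a nondegenerate maximizer, whose size we do not quantify. Exact termination extends to any start from which EM converges to that maximizer, by running EM first.
- **Several Blocks.** We do not claim that the factor $K/w$ or the condition $d>3K$ in Theorem 3 is necessary. The optimal rate of regular rules with several blocks remains open.
- **Implementation.** Proposition 1 counts rounds in exact arithmetic and does not bound the server's computation. In Theorem 4, the translation is chosen after $M(\vartheta^{(t)})$ is evaluated, so it is most naturally applied by the client. We have not run numerical experiments.
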